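# The Minmax Regret 1-Median Problem with Interval Edge Lengths Is $\Sigma_2^p$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider placing one facility at any point of a graph whose vertex weights and edge lengths are known only to lie in given intervals. The goal is to minimize the maximum regret in total weighted distance. Yu, Lin and Wang solved this problem in $O(mn^2+n^3\log n)$ time when the lengths are exact, and in $O(n\log n)$ time on a tree, where uncertain lengths are harmless. Averbakh showed that uncertain lengths make it strongly NP-hard on general graphs. We prove that, with numbers written in binary, its decision version is $\Sigma_2^p$-complete, even if all weights are 1 and the graph is a cactus plus one edge. The bound is sharp in two respects. With integer length bounds written in unary, the decision version is in coNP. On a minor-closed class, it is $\Sigma_2^p$-complete if the class contains all fans or all necklaces, and polynomial otherwise.

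**Keywords:** Location theory, minmax regret optimization, medians, polynomial hierarchy.

## 1 Introduction

The data of a network location problem are demands and travel times, and both are usually estimates. The minmax regret model replaces each estimate by an interval. It asks for the location whose largest possible loss, compared with the best location in hindsight, is as small as possible [16].

For the 1-median objective, most work assumes exact edge lengths. On a graph with $n$ vertices and $m$ edges, Averbakh and Berman [2] obtained an $O(mn^2\log n)$-time algorithm, which Yu, Lin and Wang [17] improved to $O(mn^2+n^3\log n)$. On a tree, the $O(n\log^2 n)$ bound of [3] was lowered to $O(n\log n)$ in [17] and [6], and later to $O(n)$ in [5]. The tree algorithms also handle interval lengths, because Chen and Lin [8] showed that every length may be set to its upper bound. On general graphs, Averbakh [1] proved that interval lengths make the problem strongly NP-hard. To our knowledge, this is the strongest hardness result published for the problem.

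Yu, Lin and Wang close by asking that the gaps between classical location problems and their minmax regret versions be bridged. This paper determines how far their two results can be extended when the lengths are uncertain. For the decision version, we prove the following.

- With numbers in binary, the problem is $\Sigma_2^p$-complete, even with unit weights on a cactus plus one edge (Theorem 4.6). Unless the polynomial hierarchy collapses, it therefore has no polynomial algorithm even with free calls to an integer programming solver.
- With integer length bounds in unary, the problem is in coNP (Theorem 3.4). Large numbers are thus necessary for the first result, unless the hierarchy collapses.
- On every minor-closed class, the problem is polynomial or $\Sigma_2^p$-complete. Two outerplanar families, the fans and the necklaces, decide which (Theorem 5.4).

The reduction also yields an unconditional example. With exact lengths, the maximum regret is convex between the at most $n$ pseudo-nodes of an edge. On a tree, the bisector argument of [3,17] gives $2(n-1)$ scenarios that include a worst case for every point. With interval lengths, a subgraph of a fan can have $2^{(n-5)/2}-1$ isolated optimal points on one edge, and can need $2^{(n-5)/2}$ scenarios (Theorem 4.7).

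Interval minmax regret problems are known to be $\Sigma_2^p$-complete for knapsack [9] and for large families of other NP-hard problems [13,14]. In those results the classical problem is already hard. Here the classical problem is polynomial, and the whole existential quantifier is carried by the position of one point on one edge.

Section 2 fixes the notation. Section 3 gives the upper bounds for general graphs, Section 4 proves the lower bound, and Section 5 treats the remaining minor-closed classes. Section 6 concludes.

## 2 Notation and Definitions

Let $G=(V,E)$ be a simple connected undirected graph. Each vertex $v$ has a weight interval $[w_v^-,w_v^+]$, and each edge $e$ has a length interval $[l_e^-,l_e^+]$. All bounds are positive rationals, written in binary unless stated otherwise. A *scenario* $S$ chooses a value from every interval. A weight or length is *exact* if its interval is a single number. For $U\subseteq V$, we write $w(U)$ for the total weight of $U$.

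A *point* of $G$ is a pair $x=(e,\lambda)$, where $e=(a,b)$ is an edge and $0\le\lambda\le1$. If $e$ has length $l_e$, then $x$ lies at distance $\lambda l_e$ from $a$ along $e$. We write $d$ for the shortest-path distance under the scenario being considered, and define

$$F(S,x)=\sum_{v\in V}w_v\,d(v,x).$$

The *regret* of $x$ under $S$ is $F(S,x)-\min_yF(S,y)$. Its maximum over all scenarios is $Z(x)$, and a scenario attaining it is a *worst case* for $x$. A *minmax regret 1-median* is a point minimizing $Z$. The *decision problem* asks, for a given rational $\rho$, whether some point has $Z(x)\le\rho$.

Along an edge, $d(v,x)$ is the minimum of two affine functions of $\lambda$. This gives a classical fact.

**Lemma 2.1 [15].** *For every scenario $S$, the function $F(S,\cdot)$ is concave along each edge. In particular, it is minimized at a vertex.*

The *$k$-fan* is a path on $k$ vertices together with one vertex adjacent to all of them. For $k\ge3$, the *$k$-necklace* is obtained from a $k$-cycle by adding, for each edge, a new vertex adjacent to both of its ends. A *cactus* is a connected graph in which every block is an edge or a cycle.

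## 3 Minmax Regret 1-Median on a General Graph

Subsection 3.1 places the decision problem in $\Sigma_2^p$, and Subsection 3.2 improves this bound for short lengths. Throughout, fix $\rho$ and an edge $e=(a,b)$.

### 3.1 Arbitrary Lengths

A *witness* is a triple $\omega=(y,w,T)$, where $y$ is a vertex, $w$ is a weight vector with every $w_v\in\{w_v^-,w_v^+\}$, and $T$ is a spanning tree. Let $d_T$ denote distance within $T$.

We associate a linear program with $\omega$. Its variables are the edge lengths, each confined to its interval, two numbers $\alpha,\beta\ge0$, and a potential $f_v$ for each vertex. It maximizes $\sum_v w_v(f_v-d_T(v,y))$ subject to

$$\alpha+\beta=l_e,\qquad f_a\le\alpha,\qquad f_b\le\beta,\qquad |f_u-f_v|\le l_{uv}\ \text{ for every edge }(u,v)\ne e.$$

Let $R_\omega(\lambda)$ be its optimum under the additional constraint $\alpha=\lambda l_e$.

For given lengths, the largest feasible potentials are $f_v=d(v,x)$, where $x=(e,\lambda)$. Also, $d_T(v,y)\ge d(v,y)$, with equality for all $v$ when $T$ is a shortest-path tree of $y$. Finally, $F(S,x)-F(S,y)$ is linear in the weights. Hence each $R_\omega$ is continuous, and

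$$Z(e,\lambda)=\max_\omega R_\omega(\lambda).$$

Define $J(\omega)=\{\lambda\in[0,1]:R_\omega(\lambda)>\rho\}$. Membership of a rational number in $J(\omega)$ can be tested by linear programming.

**Lemma 3.1.** *Each nonempty $J(\omega)$ is a relatively open subinterval of $[0,1]$ whose endpoints are rationals of polynomial size.*

*Proof.* Openness follows from continuity. Add the constraints $f_v\ge0$, which change no optimum and make the feasible region bounded. The feasible solutions of value greater than $\rho$ form a convex set, and $J(\omega)$ is its image under $\alpha/(\alpha+\beta)$. So $J(\omega)$ is an interval. The closure of this convex set is the polytope of feasible solutions of value at least $\rho$. A linear-fractional function with positive denominator attains its extremes on a polytope at vertices, and these have polynomial size. ∎

If the intervals $J(\omega)$ do not cover $[0,1]$, the least uncovered number is $0$ or an endpoint of one of them. Thus the answer is yes exactly when there are an edge $e$ and a rational $\lambda$ of polynomial size such that $\lambda\notin J(\omega)$ for all $\omega$.

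**Theorem 3.2.** *The decision problem is in $\Sigma_2^p$.*

### 3.2 Short Integer Lengths

Suppose that all length bounds are integers. The numbers $\lambda$ for which $2\lambda l_e^-$ or $2\lambda l_e^+$ is an integer cut $[0,1]$ into at most $4l_e^+$ closed intervals, called *cells*.

**Lemma 3.3.** *If $J(\omega)$ meets a cell, then it contains an end of that cell.*

*Proof.* Write $\sum_vw_vd_T(v,y)=\sum_{g\in E}c_gl_g$, where all $c_g\ge0$. For real $t$, let $\psi(t)$ be the maximum of

$$\sum_vw_vf_v-\sum_{(u,v)\ne e}c_{uv}\max\{l_{uv}^-,|f_u-f_v|\}$$

subject to $f_a\le0$, $f_b\le t$, and $|f_u-f_v|\le l_{uv}^+$ for every edge $(u,v)\neq e$. The function $\psi$ is finite and concave. Subtracting $\alpha$ from all potentials in the program of $\omega$ gives

$$R_\omega(\lambda)=\max_{l_e^-\le l\le l_e^+}\ \bigl\{(\lambda w(V)-c_e)\,l+\psi((1-2\lambda)l)\bigr\}.\tag{1}$$

We claim that $\psi$ is affine between consecutive integers. We use a standard dependent rounding (cf. [4]). Take an optimal $f$ for $t$, and draw $\zeta$ uniformly from $[0,1)$. Replace $t$ by $\lfloor t+\zeta\rfloor$ and each $f_v$ by $\lfloor f_v+\zeta\rfloor$. Each of these numbers, and each difference of two of them, moves to its floor or ceiling and keeps its expectation. So feasibility and the expected objective are preserved. Hence $\psi(t)$ is at most the linear interpolation of $\psi$ between $\lfloor t\rfloor$ and $\lfloor t\rfloor+1$. Concavity gives the reverse inequality.

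In the interior of a cell, $\lambda\ne1/2$, and neither $(1-2\lambda)l_e^-$ nor $(1-2\lambda)l_e^+$ is an integer. The set of integers $j$ between these two numbers is therefore constant there. By the claim, the maximum in (1) is attained at $l_e^-$, at $l_e^+$, or at $j/(1-2\lambda)$ for such a $j$. Each candidate gives an affine or linear-fractional function of $\lambda$, which is monotone in the interior of the cell. By continuity, $R_\omega$ attains its maximum over the cell at an end. ∎

It follows that the uncovered part of a cell is an interval. Moreover, if a cell $[\lambda_1,\lambda_2]$ is covered, it is covered by two intervals $J(\omega_1)\ni\lambda_1$ and $J(\omega_2)\ni\lambda_2$. By Lemma 3.1, they share a rational of polynomial size. Given this rational and the two witnesses, four membership tests verify the covering. Doing so for every cell of every edge certifies a negative answer.

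**Theorem 3.4.** *If all length bounds are integers, the points with $Z(x)\le\rho$ form at most $4l_e^+$ intervals on each edge $e$. If these bounds are written in unary, the decision problem is in coNP.*

## 4 Minmax Regret 1-Median on a Fan and a Necklace

Subsection 4.1 states the problem from which we reduce. Subsection 4.2 builds two graphs in which a choice of lengths acts as a choice of a subset. Subsection 4.3 adds an edge on which the facility tries to stay far from all subset sums.

### 4.1 Eggermont and Woeginger's Problem

An instance of Subset-Sum-Interval consists of positive integers $q_1,\dots,q_k$ and integers $0\le s_1\le s_2$, all in binary. The question is whether some integer in $[s_1,s_2]$ is not the sum of any subset of the $q_i$.

**Lemma 4.1 [12]** (see also [7]). *Subset-Sum-Interval is $\Sigma_2^p$-complete.*

Let $Q=\sum_iq_i$. We may assume $s_2\le Q$, since otherwise the answer is yes. For real $s$, let $\Delta(s)$ be the distance from $s$ to the nearest subset sum. In a negative instance, $\Delta\le1/2$ throughout $[s_1,s_2]$. So the answer is yes exactly when $\Delta(s)\ge1$ for some real $s\in[s_1,s_2]$.

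### 4.2 Encoding the Subset Sums

Let $H$ be a connected graph with interval lengths, exact weights of total $W$, and two distinct vertices $p$ and $p'$. Using distances in $H$, define

$$C(S,y)=W\,d(p,y)+W\,d(p',y)+\sum_{v}w_v\,d(v,y),$$

$$\Phi(S,\tau)=\sum_{v}w_v\min\{d(v,p)-\tau,\ d(v,p')+\tau\}-\min_{y\in V(H)}C(S,y).$$

We call $H$ an *encoder*, with constants $\tau_0\ge0$ and $\Phi_0$, if

$$\max_S\Phi(S,\tau_0+s)=\Phi_0-2\Delta(s)\qquad\text{for all real }s\in[0,Q].$$

**Lemma 4.2.** *Suppose that each scenario $S$ determines numbers $z_i\in[0,q_i]$ and $\pi_i\ge2\min\{z_i,q_i-z_i\}$ such that, with $z=\sum_iz_i$,*

$$\Phi(S,\tau_0+s)=\Phi_0-2|z-s|-\sum_i\pi_i\qquad\text{for all }s\in[0,Q].\tag{2}$$

*Suppose also that every choice of values $z_i\in\{0,q_i\}$ occurs in a scenario with all $\pi_i=0$. Then $H$ is an encoder.*

*Proof.* Round each $z_i$ to the nearer of $0$ and $q_i$. The resulting subset sum $\sigma$ satisfies $2|z-\sigma|\le\sum_i\pi_i$. So (2) is at most $\Phi_0-2|\sigma-s|\le\Phi_0-2\Delta(s)$. The scenario for a subset sum nearest to $s$ attains this bound. ∎

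Both encoders below have vertex set $U\cup\{u,p'\}$, where $U=\{p_0,v_1,p_1,\dots,v_k,p_k\}$ and $p=p_0$. In both,

$$w_{p_i}=1,\qquad w_u=2,\qquad w_{p'}=w(U).$$

We write $\tau=\tau_0+s$ with $s\in[0,Q]$, and "const" denotes a quantity independent of $S$ and $s$. In both constructions, $\Phi_0$ is found by evaluating $\Phi(S,\tau_0)$ with all lengths at their lower bounds.

#### 4.2.1 The Fan Encoder

Take the path $p_0,v_1,p_1,\dots,v_k,p_k,u$, and join $p'$ to $u$ and to every $p_i$. Let $N=6Q$ and $\tau_0=3Q/2$. The lengths are as follows.

- The edge $(p_k,u)$ and all edges at $p'$ have length $N$.
- The edge $(p_{i-1},v_i)$ has length $2q_i$.
- The edge $(v_i,p_i)$ has length $q_i+2z_i$, where the scenario chooses $z_i\in[0,q_i]$.

For $i=k,\dots,1$, let $W_i$ be the total weight of $p_i,v_{i+1},\dots,v_k,p_k$, and set $w_{v_i}=2W_i+2$. Since $W_k=1$ and $W_{i-1}=3W_i+3$, the weights have $O(k)$ bits.

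The path from $p_0$ to $p_k$ has length $3Q+2z\le5Q$, whereas a detour through $p'$ costs at least $12Q$. So the distances from $p_0$ to $U\cup\{u\}$ are realized along the path. Furthermore,

$$d(p_i,p')=d(u,p')=N,\qquad d(v_i,p')=N+q_i+\min\{q_i,2z_i\}.$$

First we show that $p'$ minimizes $C(S,\cdot)$. For a vertex $y$, put $\varepsilon(v)=d(v,y)+d(y,p')-d(v,p')\ge0$. As $w_{p'}=w(U)$,

$$C(S,y)-C(S,p')=W\varepsilon(p_0)+\sum_{v\in U}w_v\varepsilon(v)+2(d(u,y)-N).$$

If $y\ne u$, then $d(u,y)\ge N$. If $y=u$, then $\varepsilon(p_0)\ge N$, and $W\ge2$. The difference is nonnegative in both cases.

Next we evaluate the minima in $\Phi$. Since $0\le2\tau\le5Q$, each $v\in U$ attains the first term and $p'$ attains the second. Their multiples of $\tau$ cancel. The vertex $u$ contributes

$$2\min\{N+3Q+2z-\tau,\ N+\tau\}=\text{const}+2z-2|z-s|.$$

Also, $\sum_{v\in U}w_vd(v,p_0)=\text{const}+\sum_i2W_iz_i$. Subtracting $C(S,p')$ gives

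$$\begin{aligned}\Phi(S,\tau)&=\text{const}-2|z-s|+\sum_i\bigl((2W_i+2)z_i-w_{v_i}\min\{q_i,2z_i\}\bigr)\\&=\text{const}-2|z-s|-\sum_iw_{v_i}\min\{z_i,q_i-z_i\}.\end{aligned}$$

Since $w_{v_i}\ge2$, Lemma 4.2 applies.

**Lemma 4.3.** *The graph above is an encoder and can be constructed in polynomial time.*

#### 4.2.2 The Necklace Encoder

Take the triangles $p_{i-1}v_ip_i$ for $1\le i\le k$, followed by the path $p_k,u,p'$. Give every $v_i$ weight 1, so that $w(U)=2k+1$ and $W=4k+4$. Let

$$\mu_i=2k+4i+1,\qquad h_i=\mu_iq_i,\qquad\tau_0=\sum_ih_i,\qquad N=4\tau_0.$$

The lengths are as follows.

- The edges $(p_k,u)$ and $(u,p')$ have length $N$.
- The edge $(p_{i-1},p_i)$ has length $2h_i+2q_i$, and $(v_i,p_i)$ has length $h_i$.
- The edge $(p_{i-1},v_i)$ has length $h_i+2t_i$, where the scenario chooses $t_i\in[0,h_i]$.

Put $z_i=\min\{t_i,q_i\}$. Then

$$d(p_{i-1},p_i)=2h_i+2z_i,\qquad d(v_i,p_{i-1})-d(v_i,p_i)=2t_i.$$

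The vertex $u$ minimizes $C(S,\cdot)$. Indeed, each of the two components of $H-u$ has total coefficient $W+w(U)$ in $C$. Moving from $u$ into one component adds at least as much for the other component as it saves.

We have $d(v,p_0)\le N$ and $d(v,p')\ge2N$ for all $v\in U$, and $0\le2\tau\le N$. So again each $v\in U$ attains the first term of its minimum, $p'$ attains the second, and their multiples of $\tau$ cancel. The vertex $u$ contributes

$$2\min\{N+2\tau_0+2z-\tau,\ N+\tau\}=\text{const}+2z-2|z-s|.$$

Since $C(S,u)=\text{const}+2Wz+\sum_{v\in U}d(v,p_k)$, we get

$$\Phi(S,\tau)=\text{const}-2|z-s|+(2-2W)z+\sum_{v\in U}\bigl(d(v,p_0)-d(v,p_k)\bigr).$$

In the last sum, $d(p_{i-1},p_i)$ appears with a plus sign for the $2(k-i)+1$ vertices after $v_i$, and with a minus sign for the $2i-1$ vertices before $v_i$. The sum therefore equals $\text{const}+2\sum_i((2k-4i+2)z_i+t_i)$. Substituting $W=4k+4$ yields

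$$\Phi(S,\tau)=\text{const}-2|z-s|-\sum_i2(\mu_iz_i-t_i).$$

Let $\pi_i=2(\mu_iz_i-t_i)$. If $t_i\le q_i$, then $\pi_i=2(\mu_i-1)z_i\ge2z_i$. If $t_i\ge q_i$, then $z_i=q_i$ and $\pi_i=2(h_i-t_i)\ge0$. Moreover, $\pi_i=0$ for $t_i\in\{0,h_i\}$. So Lemma 4.2 applies.

**Lemma 4.4.** *The graph above is an encoder with integer weights of total $4k+4$, and it can be constructed in polynomial time.*

### 4.3 The Reduction

Let $H$ be an encoder and $\gamma$ a rational number. Put

$$r=\frac{s_2-s_1}{2},\qquad \bar s=\frac{s_1+s_2}{2},\qquad\bar\tau=\tau_0+\bar s,\qquad K=\Phi_0-2\gamma,$$

$$D=\sum_{g\in E(H)}l_g^++2\bar\tau+r+\frac{|K|}{W},\qquad L=4D,\qquad M=4L-r+\frac KW,\qquad\rho=W(2L+r).$$

Note that $|M-4L|\le D$, and that $2\bar\tau+d(v,v')\le D$ for all vertices $v,v'$ of $H$.

We obtain $G$ from $H$ by adding two vertices $a$ and $b$, each of exact weight $W$, and three edges:

- $(a,b)$, of exact length $4L$;
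- $(a,p)$, of length $M-\bar\tau+\eta$, where the scenario chooses $\eta\in[0,3L]$;
- $(b,p')$, of length $M+\bar\tau+\eta'$, where the scenario chooses $\eta'\in[0,3L]$.

For $-2L\le\xi\le2L$, let $x_\xi$ be the point of $(a,b)$ at distance $2L-\xi$ from $a$.

**Lemma 4.5.** *Every point of $G$ other than the points $x_\xi$ with $|\xi|\le r$ has $Z>\rho$. For $|\xi|\le r$, let $A(\xi)=\rho+2\gamma-2\Delta(\bar s+\xi)$. Then*

$$A(\xi)\le Z(x_\xi)\le\max\{\rho,A(\xi)\}.$$

*Proof.* The new path from $p$ to $p'$ is too long to change any distance within $H$. Also $d(a,b)=4L$, because $2M>4L$. For $v\in V(H)$, we have

$$d(a,v)=M-\bar\tau+\eta+d(p,v),\qquad d(b,v)=M+\bar\tau+\eta'+d(p',v),$$

since a route through $(a,b)$ is longer by at least $L-D$. Consequently,

$$F(S,x_\xi)=4WL+\sum_{v\in V(H)}w_v\min\{2L-\xi+d(a,v),\ 2L+\xi+d(b,v)\},\tag{3}$$

$$F(S,a)=4WL+\sum_{v\in V(H)}w_vd(a,v),\tag{4}$$

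$$F(S,y)=W(2M+\eta+\eta')+C(S,y)\qquad\text{for }y\in V(H).\tag{5}$$

Take a scenario $S_a$ with $\eta=0$ and $\eta'=3L$. Under it, every $v\in V(H)$ has $d(a,v)\le M+D$ and $d(b,v)-d(a,v)\ge3L-D$. By (3) and (4), for $\xi<-r$,

$$F(S_a,x_\xi)-F(S_a,a)\ge W\min\{2L-\xi,\ 3L-D\}>\rho.$$

This includes the vertex $b=x_{-2L}$. By (4) and (5), for $y\in V(H)$,

$$F(S_a,y)-F(S_a,a)\ge W(M-L-D)\ge W(3L-2D)>\rho.$$

So under $S_a$ every vertex except $a$ has regret greater than $\rho$. By Lemma 2.1, so does every point of every edge not incident to $a$. The same estimates hold with $a$ and $b$ exchanged, for a scenario with $\eta=3L$ and $\eta'=0$. They exclude the points $x_\xi$ with $\xi>r$ and all edges not incident to $b$. This proves the first statement.

Now let $|\xi|\le r$. By (3) and (4), every scenario has $F(S,x_\xi)-F(S,a)\le W(2L-\xi)\le\rho$. Likewise, $F(S,x_\xi)-F(S,b)\le\rho$.

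For $y\in V(H)$, put $\tau=\bar\tau+\xi$. By (3) and (5), the difference $F(S,x_\xi)-F(S,y)$ equals

$$W(6L-M-\eta-\eta')+\sum_{v\in V(H)}w_v\min\{d(v,p)-\tau+\eta,\ d(v,p')+\tau+\eta'\}-C(S,y).$$

The weights in the sum total $W$, so this expression is nonincreasing in $\eta$ and in $\eta'$. Set both to zero, and maximize over $y$ and the lengths in $H$. Since $H$ is an encoder, the result is

$$W(6L-M)+\Phi_0-2\Delta(\bar s+\xi)=A(\xi).$$

By Lemma 2.1, only vertices need to be compared with $x_\xi$. The second statement follows. ∎

Take $\gamma=1$. By Lemma 4.5, some point has $Z\le\rho$ exactly when $\Delta(s)\ge1$ for some $s\in[s_1,s_2]$. This is a polynomial reduction from Subset-Sum-Interval.

With the fan encoder, $G-p'$ is a path, so $G$ is a subgraph of a fan. With the necklace encoder, $G$ is a subgraph of the $(k+5)$-necklace, and deleting $(a,b)$ leaves a cactus.

In the second case the weights are integers of total $12k+12$. Replace each vertex of weight $w$ by a vertex of weight 1 with $w-1$ pendant leaves of weight 1, attached by edges of length 1. At the old points, $F$ changes by a constant. Along a pendant edge, $F$ increases toward the leaf in every scenario. So the minimum of $Z$ is unchanged. Together with Theorem 3.2, this proves our main result.

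**Theorem 4.6.** *With interval lengths written in binary, the decision problem is $\Sigma_2^p$-complete. It remains so in each of the following cases:*

1. *the weights are exact and the graph is a subgraph of a fan;*
2. *the weights are exact and the graph is a subgraph of a necklace;*
3. *all weights are 1 and the graph is outerplanar and is a cactus plus one edge.*

For an explicit example, use the fan encoder with $q_i=2^{i-1}$, $[s_1,s_2]=[0,2^k-1]$, and $\gamma=1/2$. Every integer of the interval is a subset sum. By Lemma 4.5, $Z=\rho$ at the points where $\bar s+\xi$ is a half-integer of the interval, and $Z>\rho$ everywhere else. At the $2^k$ integers of the interval, $Z=\rho+1$. If one scenario were a worst case for two of these points, Lemma 2.1 would give regret at least $\rho+1$ at a half-integer between them, which is impossible.

**Theorem 4.7.** *For every $k\ge1$, there is an instance with exact weights and interval lengths, on a subgraph of a fan with $2k+5$ vertices, that has exactly $2^k-1$ minmax regret 1-medians, all on one edge. In this instance, any set of scenarios that contains a worst case for every point has at least $2^k$ members.*

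## 5 Minmax Regret 1-Median on the Other Minor-Closed Classes

Fix $k\ge3$, and suppose that $G$ has neither the $k$-fan nor the $k$-necklace as a minor. Subsection 5.1 describes the blocks of $G$, and Subsection 5.2 gives a polynomial algorithm.

### 5.1 The Structure of a Block

A *branch vertex* of a block is a vertex of degree at least 3 within that block. The next lemma is in the spirit of the unavoidable-minor theorems of Dittmann and Oporowski [11].

**Lemma 5.1.** *There is a constant $c$, depending only on $k$, such that every path in a block $B$ of $G$ contains at most $c$ branch vertices.*

*Proof.* We may assume that $B$ has at least three branch vertices. Let $O$ be a cycle of $B$ containing $t$ branch vertices. A *bridge* of $O$ is a chord, or a component of $B-V(O)$ together with its edges to $O$. Each bridge attaches to at least two vertices of $O$, and each branch vertex on $O$ is attached to a bridge.

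Form an auxiliary graph on these $t$ vertices, joining two of them if they are attached to a common bridge. It has no isolated vertex. Its degrees are less than $k$: if $v$ had $k$ neighbors, then contracting into $v$ all components attached to $v$ would give a $k$-fan minor on the path $O-v$. The auxiliary graph has at least $t/2$ edges, so greedy selection finds an induced matching with at least $t/(4k^2)$ edges.

Suppose that $t\ge4k^4$. Distinct matched pairs belong to distinct bridges. So there are $k^2$ disjoint paths, each meeting $O$ only in its two ends. Delete one edge of $O$, and regard each pair of ends as an interval of the remaining path. Among $k^2$ intervals, either $k$ have a common point or $k$ are pairwise disjoint.

In the first case, the intervals share an edge, because their ends are distinct. Contracting the part of the path on one side of that edge gives a $k$-fan minor. In the second case, each interval forms a cycle with its path. Contract each such cycle to a triangle, keeping the two ends distinct, and contract the arcs of $O$ between the intervals. This gives a $k$-necklace minor. Hence $t<4k^4$.

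Now suppress the vertices of degree 2 in $B$ and merge parallel edges. The result is 2-connected, and all its cycles are shorter than $4k^4$. By a theorem of Dirac [10], a 2-connected graph with a path of length $j^2$ has a cycle of length at least $j$. So $c=16k^8$ suffices. ∎

### 5.2 The Algorithm

#### 5.2.1 Polyhedral Functions

A *polyhedral function* is given by a list of *pieces*, each consisting of a closed rational polytope and a rational affine function. Its value at a point is the largest value among the pieces containing that point, or $-\infty$ if there is none. A constraint that is a union of polytopes is represented by a function with values $0$ and $-\infty$. All variables below are confined to a box of polynomial bit size, large enough to contain every value that occurs.

**Lemma 5.2.** *For a fixed number of variables, the following can be computed in polynomial time as polyhedral functions: the maximum or the sum of any list of polyhedral functions, and the maximum of a polyhedral function over one variable.*

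*Proof.* For the maximum of a list, concatenate the pieces.

For the sum, form the arrangement of all hyperplanes that define the polytopes or on which two of the affine functions agree. It has polynomial size. On each relatively open face, every summand is $-\infty$ or agrees with one piece. For each face on which all summands are finite, output its closure with the sum of those pieces. This is exact on the face, and it does not exceed the true sum on the boundary.

To eliminate a variable, project the graph of each piece and take its upper convex hull. ∎

#### 5.2.2 Processing One Block

Fix an edge $e$ and a vertex $y$. Subdivide $e$ by a vertex $x$ of weight zero, and regard the lengths $\alpha,\beta\in[0,l_e^+]$ of the two new edges as parameters. The bound of Lemma 5.1 still holds.

Let $B_1,\dots,B_t$ be the blocks on the way from $x$ to $y$. Block $B_j$ is entered at $u_{j-1}$ and left at $u_j$, where $u_0=x$ and $u_t=y$. A vertex outside these blocks reaches both $x$ and $y$ through the same first vertex of their union. We add its weight interval to that vertex and delete it, which preserves $F(S,x)-F(S,y)$. Let $V_1=V(B_1)$, and let $V_j=V(B_j)\setminus\{u_{j-1}\}$ for $j>1$.

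Put $\phi_v(z)=\max\{w_v^-z,w_v^+z\}$, and define

$$\Gamma_j(\theta,\delta)=\max\sum_{v\in V_j}\phi_v\bigl(\theta+d(v,u_{j-1})-d(v,u_j)\bigr).$$

The maximum is over all lengths in $B_j$ with $d(u_{j-1},u_j)=\delta$. Define $\Gamma_j^-(\delta)$ and $\Gamma_j^+(\delta)$ in the same way, with $\theta=0$ and with $\phi_v(z)$ replaced by $w_v^-z$ and $w_v^+z$, respectively. For $j=1$, these functions have $\alpha$ and $\beta$ as further arguments.

**Lemma 5.3.** *In polynomial time one can compute polyhedral functions that agree with $\Gamma_j$, $\Gamma_j^-$ and $\Gamma_j^+$ whenever $\alpha,\beta>0$.*

*Proof.* It suffices to treat $\Gamma_j$, since the others are special cases. Let $X$ consist of $u_{j-1}$, $u_j$, and the branch vertices of $B_j$. The block splits into *threads*, which are paths with distinct ends in $X$ and no inner vertex in $X$.

Give each $v\in X$ a variable $f_v$, and give each $v\ne u_{j-1}$ in $X$ an integer variable naming one of its threads. Impose the following constraints.

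- $f_{u_{j-1}}=0$.
- Every thread of length $P$ with ends $v,v'$ has $|f_v-f_{v'}|\le P$.
- If $v$ names that thread, then $f_v=f_{v'}+P$.

The inequalities give $f_v\le d(v,u_{j-1})$. Since lengths are positive, following the named threads leads to $u_{j-1}$, which gives the reverse inequality. So the constraints express $f_v=d(v,u_{j-1})$. A second set of variables expresses $g_v=d(v,u_j)$ in the same way. We also require $f_{u_j}=\delta$.

Consider a thread of length $P$ with ends $v,v'$. An inner vertex at offset $o$ from $v$ has distances

$$\min\{f_v+o,\ f_{v'}+P-o\}\quad\text{and}\quad\min\{g_v+o,\ g_{v'}+P-o\}$$

to $u_{j-1}$ and $u_j$. As functions of $o$, both have slope $1$ and then slope $-1$, so their difference is monotone. Hence each of three choices changes at most once along the thread: the term attaining the first minimum, the term attaining the second, and the term attaining the maximum in $\phi_v$. There are $O(n^3)$ such patterns. A pattern is valid if it is valid at the first and last vertex of each of its at most six runs.

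For a fixed pattern, these tests and the contribution of the inner vertices are linear in $\theta$, in the variables of $v$ and $v'$, and in a bounded number of linear forms in the lengths. The forms are $P$, at most twelve offsets, one weighted sum of all offsets, and $\alpha$ or $\beta$ if present. Their joint range is the image of a box under a linear map to a space of fixed dimension. This image is a zonotope of polynomial size and is computable in polynomial time. Using Lemma 5.2, we maximize over the forms other than $\alpha,\beta$ and over the patterns. Each thread, with its constraints, thus becomes one polyhedral function of $\theta,\alpha,\beta$ and the variables of its ends.

Take a depth-first search tree of the graph on $X$ whose edges are the threads. By Lemma 5.1, it has at most $c+2$ levels, and each thread joins a vertex to an ancestor. Process the tree from the leaves upward. At a vertex $v$, add the functions returned by its children, the functions of its threads to ancestors, and its own term and constraints. Then maximize over the at most four variables of $v$.

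Every function involved has at most $4(c+2)+4$ variables. Each level increases the total size polynomially, and the number of levels is constant. The root returns $\Gamma_j$. ∎

#### 5.2.3 Combining the Blocks

The number of blocks is unbounded, so Lemma 5.2 cannot simply be applied once per block. Instead, we extend the bisector argument of [3,17].

Let $\delta_j=d(u_{j-1},u_j)$ and $\theta_j=\sum_{h<j}\delta_h-\sum_{h>j}\delta_h$. For $v\in V_j$,

$$d(v,x)-d(v,y)=\theta_j+d(v,u_{j-1})-d(v,u_j)\in[\theta_j-\delta_j,\ \theta_j+\delta_j].$$

These intervals are consecutive, since $\theta_j+\delta_j=\theta_{j+1}-\delta_{j+1}$. So for any lengths there is an index $i$ such that lower weights are worst in the blocks before $B_i$ and upper weights are worst in the blocks after it. Therefore, for given $\alpha,\beta>0$, the maximum of $F(S,x)-F(S,y)$ equals the maximum over $i$ and $\delta_1,\dots,\delta_t$ of

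$$\Gamma_i(\theta_i,\delta_i)+\sum_{j<i}\bigl(w^-(V_j)\theta_j+\Gamma_j^-(\delta_j)\bigr)+\sum_{j>i}\bigl(w^+(V_j)\theta_j+\Gamma_j^+(\delta_j)\bigr).\tag{6}$$

Fix $i$. A block $j\notin\{1,i\}$ affects (6) through two numbers. It adds $\pm\delta_j$ to $\theta_i$. It adds $\kappa_j\delta_j+\Gamma_j^-(\delta_j)$ or $\kappa_j\delta_j+\Gamma_j^+(\delta_j)$ to the other terms, where $\kappa_j$ is a known constant. Taken piece by piece, these pairs form a union $A_j$ of polynomially many closed segments in the plane.

The function $\Gamma_i$ is convex in $\theta$, being a maximum of convex functions. So (6) is a convex function of the sum of the pairs. It therefore suffices to try the vertices of the Minkowski sum of the convex hulls of the $A_j$. Each such vertex is a sum of points of the sets $A_j$, and there are only polynomially many.

For each vertex, (6) is a polyhedral function of $\alpha,\beta,\delta_1,\delta_i$. Maximize over $\delta_1$ and $\delta_i$, over these vertices, over $i$, and over $y$. The result is a polyhedral function $\hat Z_e$ such that

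$$Z(e,\lambda)=\max_{l_e^-\le l\le l_e^+}\hat Z_e(\lambda l,(1-\lambda)l)\qquad\text{for }0<\lambda<1.$$

As in Lemma 3.1, the values of $\lambda$ for which a given piece exceeds $\rho$ form an interval, which is computed from a polygon. We test whether these polynomially many intervals cover $(0,1)$, and repeat this for every edge. For a vertex $x$ of $G$, the same computation without $\alpha$ and $\beta$ gives $Z(x)$. This solves the decision problem in polynomial time.

Smaller fans and necklaces are minors of larger ones. So a minor-closed class that omits some fan and some necklace satisfies the assumption of this section for some $k$. Every other minor-closed class contains all the graphs of case 1 or all those of case 2 in Theorem 4.6.

**Theorem 5.4.** *Let $\mathcal G$ be a minor-closed class of graphs, and let numbers be written in binary. If $\mathcal G$ contains all fans or all necklaces, the decision problem with interval lengths is $\Sigma_2^p$-complete on $\mathcal G$, even with exact weights. Otherwise it is solvable in polynomial time on $\mathcal G$, even with interval weights.*

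The polynomial case includes cacti, subdivisions of $K_{2,n}$, and graphs whose blocks have bounded cyclomatic number. The degree of the polynomial depends on $\mathcal G$.

## 6 Concluding Remarks

With interval edge lengths, polynomial solvability extends from trees to cacti, and one more edge raises the problem to the second level of the polynomial hierarchy. Our reduction uses exponentially large lengths, as Theorem 3.4 shows it must unless the hierarchy collapses. It therefore complements Averbakh's strong NP-hardness result and does not imply it. We have not addressed the running time for exact lengths, nor tried to minimize the degree in Theorem 5.4. It would be interesting to know whether the weighted minmax regret 1-center problem with interval lengths, also shown NP-hard in [1], is $\Sigma_2^p$-complete as well.
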